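# Sharp matrix–vector product bounds for deterministic nonconvex smoothed ℓp–ℓq optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constant factors, how many matrix–vector products a deterministic method needs in the worst case to reduce the gradient of a smoothed $\ell_p$–$\ell_q$ functional below $\delta$ without increasing the functional. We assume that $\min\{p,q\}<1$, that the dimension is unrestricted, and that the allowed initial gap is large enough relative to $\delta$. The count grows like $\delta^{-2}$ down to a threshold set by the smoothing parameter, and like $\delta^{-5/3}$ below it. The adaptive and fixed majorization–minimization generalized Krylov subspace methods both have worst-case order $\delta^{-2}$, so they are optimal above the threshold and lose a known factor below it. An accelerated variant attains the optimal count throughout. Its analysis also removes the logarithm from the known gradient complexity for functions with Lipschitz first and third derivatives.

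## 1 Introduction

We study the cost of computing approximate stationary points of

$$\mathcal J(x)=\frac1p\sum_i\phi_{p,\varepsilon}((Ax-b)_i)+\frac\mu q\sum_j\phi_{q,\varepsilon}((Lx)_j),\qquad \phi_{z,\varepsilon}(t)=(t^2+\varepsilon^2)^{z/2},\tag{1}$$

where $0<p,q\le2$ and $\mu,\varepsilon>0$. Exponents below one make the model nonconvex. They are used in image restoration to remove impulse noise and preserve edges.

Huang, Lanza, Morigi, Reichel and Sgallari [7] minimize such functionals by majorization–minimization in generalized Krylov subspaces (MM-GKS). Their quadratic majorants are either adaptive (AMM-GKS) or fixed (FMM-GKS). An iteration costs four matrix–vector products (MVPs), one each with $A$, $A^T$, $L$ and $L^T$. Their convergence proof needs the gradient of the majorant to vanish at the new iterate. This is guaranteed only after the subspace has filled the whole space, and they leave the earlier iterations open. We ask how many MVPs these methods need, independently of the dimension, and how many any other method could save.

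Let $\|A\|,\|L\|\le1$ and $\mathcal J(x^{(0)})-\inf\mathcal J\le\Delta$. Call $x$ a *$\delta$-solution* if $\|\nabla\mathcal J(x)\|\le\delta$ and $\mathcal J(x)\le\mathcal J(x^{(0)})$. Put

$$\Lambda=\varepsilon^{p-2}+\mu\varepsilon^{q-2},\qquad X=\frac{\Lambda\Delta}{\delta^2},\qquad \tau=\min\Big\{1,\frac{\delta}{\Lambda\varepsilon}\Big\}^{1/3}.\tag{2}$$

Assume that $\min\{p,q\}<1$ and that $X\tau^2$ exceeds a constant. The latter holds whenever $\delta$ or $\varepsilon$ is small enough, the other parameters being fixed. With constants as specified in Sect. 2, we prove the following.

(a) Every deterministic method that accesses $A$ and $L$ through MVPs needs $\Omega(X\tau)$ of them to find a $\delta$-solution of some problem (Theorem 6). The resulting order $\delta^{-5/3}$ occurs already for $p=2$ and $L=I$, when $\mu\varepsilon^{q-2}\le1/5$ (Corollary 7).

(b) If the initial subspace contains $x^{(0)}$, the worst-case iteration count of both AMM-GKS and FMM-GKS is $\Theta(X)$ (Theorems 8 and 9).

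(c) An accelerated MM-GKS algorithm needs $O(X\tau)$ MVPs (Theorem 11 and Corollary 12).

Thus the worst-case cost of the methods of [7] can be reduced by a factor of order $1/\tau$, and by no more. As $\varepsilon\to0$ with the other parameters fixed, and with $z=\min\{p,q\}$, their cost grows like $\varepsilon^{z-2}$ and the optimal cost like $\varepsilon^{(2z-5)/3}$. The lower bound also covers continuation in $\varepsilon$. The hard matrices are constructed for the purpose and are not blurring operators.

Section 2 fixes the cost model. Section 3 constructs the hard problems, and Sect. 4 derives the lower bounds. The accelerated algorithm is stated in Sect. 5, and the upper bounds are proved in Sect. 6. Section 7 concludes.

### 1.1 Related work

AMM-GKS originates in [9] as an alternative to the iteratively reweighted norm (IRN) method [14]. A restarted version is given in [2]. Pasha, de Sturler and Kilmer [13] prove convergence with subspaces of bounded dimension after changing the expansion vector to the gradient of $\mathcal J$. Theorem 9 concerns the original expansion vector.

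For general functions with Lipschitz gradient, order $\delta^{-2}$ gradient evaluations are necessary [4]. If the third derivative is also Lipschitz, Carmon, Duchi, Hinder and Sidford obtain the upper bound $O(\delta^{-5/3}\log(1/\delta))$ [3] and the lower bound $\Omega(\delta^{-8/5})$ [5]. Zhou [18] raises the lower bound to $\Omega(\delta^{-5/3})$, and Zhang et al. [17] extend it to randomized methods. The logarithm remains in the upper bounds known to us; see [16–18]. It has been removed from the slower rate $\delta^{-7/4}$ for Lipschitz Hessians [10].

These lower bounds do not apply to our problem. Their hard functions are not of the form (1), in which the only nonlinearities are prescribed scalar functions. Moreover, an MVP method can evaluate gradients, but it can also apply $A^T$ and $L^T$ to arbitrary vectors. MVP lower bounds are known for linear systems [6, 11] and for the objective gap of structured Hölder-smooth problems [15].

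We use several existing ideas. The chain of tilted quartic potentials is from [5], the insertion of linear chains between the potentials is from [18], and the adversary adapts that of [11]. The algorithm combines Nesterov's method [12], the convexity tests of [3], and accumulated proximal terms [1, 8].

## 2 The cost model

All unlabelled norms are Euclidean or spectral.

**Definition 1** The class $\mathcal P(\Delta)$ consists of all $(A,L,b,x^{(0)})$, of any dimensions, such that

$$\|A\|,\|L\|\le1,\qquad \operatorname{Ker}A\cap\operatorname{Ker}L=\{0\},\qquad \mathcal J(x^{(0)})-\inf\mathcal J\le\Delta.$$

An *MVP method* is a deterministic procedure that knows the dimensions, $b$, $x^{(0)}$ and all scalar parameters. It learns about $A$ and $L$ only through products of $A,A^T,L,L^T$ with vectors of its choice. All other computation is exact and free.

A $\delta$-solution is required not to increase $\mathcal J$ because, for $p,q<1$, the gradient tends to zero along almost every ray. We keep $\varepsilon>0$ in both terms of (1), whereas [7] does not smooth exponents above one. For the exponent two this only adds a constant. For exponents in $(1,2)$ it is needed for the fixed majorant to exist.

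Let $\psi_z(t)=(1+t^2)^{z/2}/z$, so that $\phi_{z,\varepsilon}(t)/z=\varepsilon^z\psi_z(t/\varepsilon)$. Then

$$\psi_z''(t)=(1+t^2)^{z/2-2}\big(1+(z-1)t^2\big),\qquad \psi_z'''(t)=(2-z)\,t\,(1+t^2)^{z/2-3}\big((1-z)t^2-3\big).\tag{3}$$

We have $|\psi_z''|\le1$, and $\psi_z'''$ and $\psi_z''''$ are bounded. Hence $\|\nabla^2\mathcal J\|\le\Lambda$, and the fourth derivative of $\mathcal J$ in any unit direction is bounded by

$$\Lambda_4=C_4\Lambda/\varepsilon^2,\tag{4}$$

where $C_4\ge1$ depends only on $p$ and $q$.

The majorants of [7] have the form

$$\mathcal Q(x,v)=\mathcal J(v)+\langle\nabla\mathcal J(v),x-v\rangle+\tfrac12(x-v)^TH(x-v),\qquad H=A^TW_{\rm fid}A+\mu L^TW_{\rm reg}L,$$

with diagonal weight matrices. A term with exponent $z$ whose argument at $v$ is $t$ has the *adaptive* weight $(t^2+\varepsilon^2)^{z/2-1}$ or the larger *fixed* weight $\varepsilon^{z-2}$. Since $s\mapsto(s+\varepsilon^2)^{z/2}$ is concave, any weights that are at least the adaptive ones give $\mathcal Q(\cdot,v)\ge\mathcal J$. Both named choices give $0\prec H\preceq\Lambda I$. The MM-GKS iteration is

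$$x^{(k+1)}=\arg\min_{x\in\mathcal V_k}\mathcal Q(x,x^{(k)}),\qquad \mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{\nabla_x\mathcal Q(x^{(k+1)},x^{(k)})\}.\tag{5}$$

We assume $x^{(0)}\in\mathcal V_0$. Otherwise one may count from $x^{(1)}$.

When $\min\{p,q\}<1$, let $\lambda$ be the largest summand of $\Lambda$ in (2) that belongs to an exponent below one. Positive constants $c,C,c_1,C_1,m_0$ depend only on $p$, $q$ and an upper bound for $\Lambda/\lambda$. Unnumbered constants may change from line to line. We have $\Lambda/\lambda\le2$ if both exponents are below one. If only one is, the same holds for fixed $\mu$ and all small $\varepsilon$.

## 3 The hard problems

In Sects. 3 and 4, $z<1$ is the exponent belonging to $\lambda$, and $\psi=\psi_z$. Near the point where $\psi$ is most concave, its Taylor remainder resembles a tilted quartic. We couple $T+1$ copies of this remainder so that the gradient stays large until all of them have left the origin. Passing from one copy to the next will cost $m$ MVPs.

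### 3.1 The smoothed penalty function

By (3), $\psi''$ attains its negative minimum exactly at $\pm t_*$, where $t_*=\sqrt{3/(1-z)}$, and $\psi''''(t_*)>0$. For an integer $m$ put

$$\sigma=\frac1m\sqrt{\frac{12}{\psi''''(t_*)}},\qquad \alpha=t_*-\frac{2\sigma}3,\qquad \beta=-\psi''(\alpha),$$

$$\rho(t)=\psi(\alpha+t)-\psi(\alpha)-\psi'(\alpha)t+\tfrac12\beta t^2,\qquad U(t)=m^2\sigma^{-2}\rho(\sigma t).$$

Note that $|\rho''|\le2$ and $|\rho'(t)|\le Ct^2$.

**Lemma 1** *There is $m_0\ge2$ such that, for $m\ge m_0$, we have $0<\beta\le1$ and*

$$U'(t)\le-\tfrac13\quad(t\le-\tfrac13),\qquad U'(t)+2t\le\tfrac13\quad(t\le1),\tag{6}$$

$$U(t)\ge\max\{-t^2,\ 20t^2-C\}\quad(t\in\mathbb R).\tag{7}$$

*Proof* The claim on $\beta$ follows from $\alpha\to t_*$. Let $\chi=\psi''-\psi''(t_*)$. By Taylor's formula,

$$U''(t)=m^2[\chi(\alpha+\sigma t)-\chi(\alpha)]\longrightarrow6t^2-8t\qquad(m\to\infty),\tag{8}$$

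uniformly on bounded intervals.

The zeros $\pm t_*$ of $\chi$ are double, and $\chi$ has a positive limit at infinity. So $\chi(t)\ge c\min\{1,(|t|-t_*)^2\}$. At least half of any interval of length $h$ is at distance $h/8$ or more from both zeros. The mean of $\chi$ over that interval is therefore at least $c\min\{1,h^2\}$. Since $U'(0)=0$, this gives

$$U'(t)/t\ge c\min\{m^2,t^2\}-C.$$

Fix $\bar t\ge1$ such that $U'(t)/t\ge40$ for $|t|\ge\bar t$ and all large $m$. This proves (6) for $t\le-\bar t$.

On $[-\bar t,\bar t]$, (8) shows that $U'(t)\to2t^3-4t^2$ and $U(t)/t^2\to t^2/2-4t/3$ uniformly. The limits satisfy

$$2t^3-4t^2\le-\tfrac{14}{27}\ \ (t\le-\tfrac13),\qquad 2t^3-4t^2+2t\le\tfrac8{27}\ \ (t\le1),\qquad \tfrac12t^2-\tfrac43t\ge-\tfrac89.$$

For large $m$ this gives the rest of (6), and $U(t)\ge-t^2$ on $[-\bar t,\bar t]$. Outside this interval, $U(t)\ge-\bar t^2+20(t^2-\bar t^2)$. Thus (7) holds with $C=21\bar t^2$. ∎

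### 3.2 The chain

Let $m\ge m_0$ and $T\ge0$ be integers, and let $K=Tm$. Call $i\in\{0,\dots,K\}$ a *site* if $m$ divides $i$. For $\xi=(\xi_0,\dots,\xi_K)$, put $w_i=\xi_i/\sqrt m$ at sites and $w_i=\xi_i$ elsewhere. Define the lower bidiagonal matrix $M$ by

$$(M\xi)_0=\xi_0/m,\qquad (M\xi)_i=w_i-w_{i-1}\quad(1\le i\le K).$$

The penalty acts on coordinates, so the chain cannot be rotated arbitrarily. We place the sites near coordinate axes, where the penalty is felt. The other directions are spread so thinly that the remainder $\rho$ is negligible along them.

**Definition 2** Let $0<\vartheta\le1/2$. A matrix $V=[v_0,\dots,v_K]$ with $n$ rows, orthonormal columns and $v_0=e_1$ is *admissible* if

- for each site $i$ there is an index $k(i)$ with $\|v_i-e_{k(i)}\|\le\vartheta$;
- for all other $i$, $\|v_i\|_\infty\le\vartheta$.

The indices $k(i)$ are distinct by orthonormality. Define

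$$S=I+V(M-I)V^T,\qquad G(x)=\sum_{k=1}^n\rho(x_k)+\frac12\Big\|Sx-\frac\sigma m e_1\Big\|^2.$$

Then $\|S\|\le2$. With $\xi=V^Tx$, the quadratic term of $G$ equals

$$\frac{(\xi_0-\sigma)^2}{2m^2}+\frac12\sum_{i=1}^K(w_i-w_{i-1})^2+\frac12\|x-V\xi\|^2.\tag{9}$$

**Proposition 2** *Let $\vartheta=c/((T+1)m^2)$ with $c$ small enough, and let $V$ be admissible. Then*

$$G(x)-G(0)\ge\frac{\|x\|^2}{2m^2}-\frac{C(T+1)}{m^4}\qquad\text{for all }x.\tag{10}$$

*If $G(x)\le G(0)+m^{-4}$ and $\langle v_K,x\rangle<\sigma$, then $\|\nabla G(x)\|\ge\sigma/(7m^2)$.*

*Proof* Between consecutive sites $i$ and $i+m$, split $w$ into its linear interpolant and a remainder that vanishes at both ends. The difference sequences of the two parts are orthogonal. The smallest eigenvalue of the Dirichlet second difference matrix is $4\sin^2(\pi/2m)\ge8/m^2$. Hence

$$\sum_{i<j<i+m}\xi_j^2\le\frac{m^2}4\sum_{i<j\le i+m}(w_j-w_{j-1})^2+2(\xi_i^2+\xi_{i+m}^2).$$

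Summing over the segments shows that (9) is at least $m^{-2}\big(2\|x\|^2-10\sum_{\rm sites}\xi_i^2\big)$. At a site, $\xi_i^2\le2x_{k(i)}^2+2\vartheta^2\|x\|^2$. By (7),

$$\sum_k\rho(x_k)\ge m^{-2}\Big(20\sum_{\rm sites}x_{k(i)}^2-\|x\|^2\Big)-C(T+1)m^{-4}.$$

Adding these bounds gives (10), because $20(T+1)\vartheta^2\le1/2$ and $G(0)\le Cm^{-4}$.

Now let $x$ be as in the second assertion. By (10), $\|x\|^2\le C(T+1)/m^2$. Put $t_j=\xi_{jm}/\sigma$ for $0\le j\le T$, with $t_{-1}=1$ and $t_{T+1}=t_T$, and let

$$D_j=U'(t_j)+2t_j-t_{j-1}-t_{j+1}.$$

We claim that $D_j\le-1/3$ for some $j$. If $\min_jt_j\le-1/3$, take a minimizing index and use the first inequality in (6). Otherwise take the first $j$ with $t_j<1$, which exists because $t_T<1$. The second inequality in (6) then gives $D_j\le\frac13-1+\frac13$.

For this $j$, let $\zeta$ be the vector whose $w$-sequence is $m^{-1/2}\max\{0,1-|i-jm|/m\}$. Its entry $\zeta_{jm}$ is one. It has at most $2m$ other nonzero entries, each at most $m^{-1/2}$ and none at a site. So $\|\zeta\|^2\le3$. By telescoping, the derivative of (9) in the direction $V\zeta$ is $\sigma m^{-2}(2t_j-t_{j-1}-t_{j+1})$.

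Let $r=(\rho'(x_k))_k$, so that $\|r\|\le2\|x\|$ and $\|r\|_1\le C\|x\|^2$. Admissibility gives

$$|\langle r,V\zeta\rangle-\rho'(\xi_{jm})|\le4\vartheta\|x\|+C\sqrt m\,\vartheta\|x\|^2\le\frac{C\vartheta(T+1)}m\le\frac{\sigma}{12m^2}.$$

Since $\rho'(\xi_{jm})=\sigma m^{-2}U'(t_j)$, we obtain

$$\langle\nabla G(x),V\zeta\rangle\le\frac\sigma{m^2}\Big(D_j+\frac1{12}\Big)\le-\frac\sigma{4m^2}.$$

The assertion follows from $4\sqrt3<7$. ∎

We keep this value of $\vartheta$ from now on.

### 3.3 Realization as an ℓp–ℓq problem

**Lemma 3** *Fix $m,T,n$, an integer $\kappa\ge1$ and $\omega>0$. For each admissible $V$ there is a problem (1), with unknown $\tilde x$, that satisfies the norm and kernel conditions of Definition 1. There is also a linear map $\tilde x\mapsto x\in\mathbb R^n$ that sends the initial point $\tilde x^{(0)}$ to $0$. They have the following properties.*

*(i) The dimensions, $b$, $\tilde x^{(0)}$ and the map do not depend on $V$. Each MVP can be computed from at most one product with $S$ or $S^T$.*

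*(ii) If $\mathcal J(\tilde x)\le\mathcal J(\tilde x^{(0)})$, then*

$$\mathcal J(\tilde x)-\mathcal J(\tilde x^{(0)})\ge\lambda\varepsilon^2\kappa\,\big(G(x)-G(0)-\omega\big),\qquad \|\nabla\mathcal J(\tilde x)\|\ge\frac{\lambda\varepsilon\sqrt\kappa}3\big(\|\nabla G(x)\|-\omega\big).$$

*(iii) The term of (1) belonging to $\lambda$ has $\kappa$ fixed rows whose arguments, at all such points, are within $\varepsilon\omega$ of $\varepsilon(\alpha+x_1)$.*

*Proof* Let $\mathbf 1$ denote a vector of ones, and put

$$P=\begin{bmatrix}\sqrt\beta\,I\\S\end{bmatrix},\qquad d=\begin{bmatrix}\beta^{-1/2}\psi'(\alpha)\mathbf 1\\(\sigma/m)e_1\end{bmatrix}.$$

Expanding the square shows that

$$G(x)=\sum_k\psi(\alpha+x_k)+\tfrac12\|Px-d\|^2+\text{const}.\tag{11}$$

We imitate the quadratic term by many small rows. Let

$$G_N(x)=\sum_k\psi(\alpha+x_k)+N\sum_i\Big[\psi\big(N^{-1/2}(Px-d)_i\big)-\psi(0)\Big].$$

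The second term lies between $0$ and $\frac12\|Px-d\|^2$, and the first is coercive. So the sets $\{G_N\le G_N(0)+1\}$ lie in one ball that is independent of $N$ and $V$. We have $\psi'(0)=0$ and $\psi''(0)=1$. Hence $G_N-G_N(0)\to G-G(0)$ in $C^1$ on this ball, uniformly in $V$. Fix $N$ so that the errors in value and gradient are at most $\omega/2$. Put

$$B=\frac1{3\sqrt\kappa}\,\mathbf 1_\kappa\otimes\begin{bmatrix}I\\N^{-1/2}\mathbf 1_N\otimes P\end{bmatrix},\qquad h=\varepsilon\,\mathbf 1_\kappa\otimes\begin{bmatrix}-\alpha\mathbf 1\\N^{-1/2}\mathbf 1_N\otimes d\end{bmatrix}.$$

The matrix $B$ is injective and $\|B\|^2\le6/9$. For $y=3\varepsilon\sqrt\kappa\,x$,

$$\lambda\varepsilon^2\sum_i\psi\big((By-h)_i/\varepsilon\big)=\lambda\varepsilon^2\kappa\,G_N(x)+\text{const}.\tag{12}$$

If $\lambda$ belongs to the fidelity term, take $\tilde x=y$, $A=B$, $b=h$, $L=0$ and $\tilde x^{(0)}=0$. Then $\mathcal J$ equals (12) up to a constant, and all assertions follow. The rows in (iii) are the copies of the first row of the top block $I$.

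If $\lambda$ belongs to the regularization term, add a scalar unknown $s$ and take

$$\tilde x=(y,s),\qquad A=[\,0\ \ 1\,],\qquad b=s_0,\qquad L=[\,B\ \ -h/s_0\,],\qquad \tilde x^{(0)}=(0,s_0).$$

The kernel condition holds, and $\|L\|\le1$ for large $s_0$. The value $\mathcal J(\tilde x^{(0)})$ is independent of $s_0$ and $V$. On the initial sublevel set, the fidelity term therefore bounds $|s-s_0|$ independently of $s_0$ and $V$. So $L\tilde x=By-h+O(1/s_0)$ there.

Since $\psi'$ and $\psi''$ are bounded, the regularization term and its $y$-gradient differ from those of (12) by $O(1/s_0)$, uniformly. The fidelity term is smallest at $s=s_0$. For large $s_0$ the initial sublevel set thus maps into $\{G_N\le G_N(0)+1\}$, and (ii) and (iii) hold. ∎

**Proposition 4** *There are $c_1\in(0,1]$ and $C_1$ with the following property. Suppose that*

$$m\ge m_1:=\max\{m_0,\lfloor c_1/\tau\rfloor\},\qquad C_1(T+1)m^2\le X,$$

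*and choose*

$$\kappa=\Big\lceil\Big(\frac\delta{\Lambda\varepsilon}\Big)^2\Big(\frac m{c_1}\Big)^6\Big\rceil,\qquad \omega=\min\Big\{m^{-4},\frac\sigma{14m^2}\Big\}.$$

*Then the problems of Lemma 3 belong to $\mathcal P(\Delta)$, and every $\delta$-solution satisfies $\langle v_K,x\rangle\ge\sigma$.*

*Proof* On the initial sublevel set, Lemma 3(ii) gives $G(x)\le G(0)+m^{-4}$. If also $\langle v_K,x\rangle<\sigma$, then Proposition 2 gives, for small enough $c_1$,

$$\|\nabla\mathcal J(\tilde x)\|\ge\frac{\lambda\varepsilon\sqrt\kappa\,\sigma}{42m^2}>\Lambda\varepsilon\sqrt\kappa\,(c_1/m)^3\ge\delta.$$

Next, $m\ge c_1/(2\tau)$ and $\delta/(\Lambda\varepsilon)\ge\tau^3$. The number rounded up to define $\kappa$ is therefore at least $1/64$, so $\kappa$ is at most $65$ times that number. By (10) and Lemma 3(ii),

$$\mathcal J(\tilde x^{(0)})-\inf\mathcal J\le C\Lambda\varepsilon^2\kappa(T+1)m^{-4}\le C_1(T+1)m^2\delta^2/\Lambda\le\Delta.\qquad∎$$

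## 4 The lower bounds

### 4.1 Arbitrary MVP methods

**Lemma 5** *Let $K\ge1$ and $n\ge4K/\vartheta^2$. Suppose that a deterministic procedure returns a vector $x\in\mathbb R^n$ after fewer than $K$ products with $S$ or $S^T$. Then $\langle v_K,x\rangle=0$ for some admissible $V$.*

*Proof* Treat the returned vector as one more query, and pad with zero queries to obtain $K$ queries $y_1,\dots,y_K$. On receiving $y_i$, choose $v_i$ in the orthogonal complement $\mathcal W$ of $y_1,\dots,y_i,v_0,\dots,v_{i-1}$. This space has codimension at most $2K$.

Suppose that $i$ is a site. Taking the trace of the projector onto $\mathcal W^\perp$ shows that some $e_k$ has squared distance at most $2K/n$ from $\mathcal W$. Let $v_i$ be its normalized projection onto $\mathcal W$. Then $\|v_i-e_k\|^2\le4K/n\le\vartheta^2$.

If $i$ is not a site, take a vertex of the polytope $\mathcal W\cap[-1,1]^n$. It has at least $n-2K$ entries equal to $\pm1$. Its normalization $v_i$ satisfies $\|v_i\|_\infty\le(n-2K)^{-1/2}\le\vartheta$.

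All of $v_i,\dots,v_K$ will be orthogonal to $y_i$, and $M$ is bidiagonal. Hence $Sy_i$ and $S^Ty_i$ depend only on $v_0,\dots,v_i$. The query can therefore be answered before the later columns are chosen. Finally, $v_K$ is orthogonal to every query. ∎

**Theorem 6** *Let $\min\{p,q\}<1$ and $X\tau^2\ge C$. An MVP method that returns a $\delta$-solution for every problem in $\mathcal P(\Delta)$ uses at least $cX\tau$ MVPs on one of them.*

*Proof* Take $m=m_1\le m_0/\tau$, $T=\lfloor X/(C_1m^2)\rfloor-1$ and $n=\lceil4K/\vartheta^2\rceil$. For large enough $C$ we have $X/(C_1m^2)\ge4$. Hence

$$K=Tm\ge X/(2C_1m)\ge cX\tau.$$

By Lemma 3(i), a method that always uses fewer than $K$ MVPs yields a procedure as in Lemma 5. For some admissible $V$ its output has $\langle v_K,x\rangle=0$. By Proposition 4, the problem lies in $\mathcal P(\Delta)$ and this output is not a $\delta$-solution. ∎

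**Corollary 7** *Let $p=2$, $q<1$ and $\lambda=\mu\varepsilon^{q-2}\le1/5$. If $\tau\le c_1/m_0$ and $X\tau^2\ge C$, then Theorem 6 remains true for the subclass with $L=I$ and $O(X^3)$ unknowns.*

*Proof* The parameters in the preceding proof now give $\kappa=1$ and $n=O(X^3)$. In place of Lemma 3, take

$$A=\sqrt\lambda\,P,\qquad L=I,\qquad b=\varepsilon\sqrt\lambda\,(d+\alpha P\mathbf 1),\qquad \tilde x=\varepsilon(\alpha\mathbf 1+x),$$

and start at $x=0$. Then $\|A\|^2\le5\lambda\le1$, and $\mathcal J=\lambda\varepsilon^2G+\text{const}$ by (11). The inequalities of Lemma 3(ii) hold, and so does Proposition 4. Forming $b$ takes one product with $S$. Thus at least $K-1$ MVPs are needed. ∎

### 4.2 Adaptive and fixed majorants

**Theorem 8** *Let $\min\{p,q\}<1$ and $X\tau^2\ge C$. There are problems in $\mathcal P(\Delta)$, of arbitrarily large dimension, on which the following holds. Suppose that each iterate minimizes the majorant at the previous iterate over some affine subspace through that point, with weights at least the adaptive ones. Then at least $cX$ iterations are needed to reach a $\delta$-solution.*

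This covers AMM-GKS, FMM-GKS, and IRN with exact inner solves.

*Proof* Apply Proposition 4 with $T=0$, $V=e_1$, any $n$, and $m=\lfloor\sqrt{X/C_1}\rfloor\ge m_1$. Let $y^{(k)}\in\mathbb R^\kappa$ collect the arguments in Lemma 3(iii) at iterate $k$.

The iterates stay in the initial sublevel set, where $\|x\|\le C$ by (10). Hence $\|y^{(k)}\|_\infty\le C\varepsilon$, and the weights of these rows are at least $c\varepsilon^{z-2}$. A minimizing step $d$ lowers the majorant by $\frac12d^THd$. It therefore lowers $\mathcal J$ by at least $c\lambda\|y^{(k+1)}-y^{(k)}\|^2$. By the Cauchy–Schwarz inequality,

$$\|y^{(k)}-y^{(0)}\|^2\le Ck\Delta/\Lambda.$$

At a $\delta$-solution we have $x_1\ge\sigma$, so

$$\|y^{(k)}-y^{(0)}\|\ge\varepsilon\sqrt\kappa\,(\sigma-2\omega)\ge c\,\delta m^2/\Lambda.$$

Together these give $k\ge cm^4/X\ge cX$. ∎

## 5 The accelerated MM-GKS algorithm

Theorem 8 shows that choosing better subspaces alone cannot improve the worst case. Algorithm 1 instead forms the majorant at an extrapolated point. We state it for any $f\in C^3(\mathbb R^n)$ such that

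$$\|\nabla^2f\|\le\Lambda,\quad\text{and the third derivative of $f$ along each line is $\Lambda_4$-Lipschitz,}\tag{13}$$

where lines are parametrized by arc length. Put

$$\gamma=\min\{\Lambda,(\Lambda_4\delta^2)^{1/3}\},\qquad R=\delta/\gamma,\qquad a_s=4^s\gamma.$$

Let $\nu$ be the least positive integer with $a_\nu\ge\Lambda$. The *probes* of two distinct points $u,y$ are the four points $u\pm Re$ and $y\pm Re$, where $e=(y-u)/\|y-u\|$. Equal points have no probes.

---

**Algorithm 1** (inputs: $x_0$, $\delta$, $\Lambda$, $\Lambda_4$)

1. Set $f_0=f$.
2. For $s=1,\dots,\nu$:
   - Set $f_s=f_{s-1}+\frac{a_s}2\|\cdot-x_{s-1}\|^2$, $\ \theta=\sqrt{a_s/(16\Lambda)}$ and $y_0=w_0=x_{s-1}$.
   - For $j=0,\dots,\lceil5/\theta\rceil-1$:
     - *Extrapolation:* set $u_j=(y_j+\theta w_j)/(1+\theta)$ and $g_j=\nabla f_s(u_j)$.
     - *Descent:* find $y_{j+1}$ with $f_s(y_{j+1})\le\min\{f_s(y_j),\ f_s(u_j)-\|g_j\|^2/(16\Lambda)\}$.
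     - *Update:* set $w_{j+1}=(1-\theta)w_j+\theta u_j-(2\theta/a_s)g_j$.
   - Let $x_s$ be the last point $y_{j+1}$.
3. Set $\hat x=x_\nu-\nabla f_\nu(x_\nu)/(8\Lambda)$. If $\|\nabla f(\hat x)\|\le\delta$, return $\hat x$.
4. Evaluate $f$ at $\hat x$, at all $y_j$, and at the probes of all pairs $(u_j,y_j)$ and $(u_j,\hat x)$, over all stages $s$. Replace $x_0$ by a point of least value among these, and go to Step 1.

---

Since $a_\nu\le4\Lambda$, every $\nabla f_s$ is $8\Lambda$-Lipschitz. The descent step can therefore take the better of $y_j$ and $u_j-g_j/(8\Lambda)$.

For $f=\mathcal J$ it can also be an MM-GKS step. Let $\mathcal V$ be spanned by $x_0$ and the gradients of $\mathcal J$ computed since Step 1. Minimize $\mathcal Q(\cdot,u_j)+(f_s-f)$ over $\mathcal V$, with adaptive or fixed weights, and keep the better of the minimizer and $y_j$. This meets the descent requirement because the quadratic majorizes $f_s$, its Hessian is at most $8\Lambda I$, and $u_j,g_j\in\mathcal V$.

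All points of the algorithm then lie in $\mathcal V$. If the images of a basis under $A$ and $L$ are stored, as in [7], function values need no MVPs and each inner step needs four.

## 6 Convergence analysis

We begin with the unmodified iteration (5).

**Theorem 9** *Let $0<p,q\le2$ and $x^{(0)}\in\mathcal V_0$. On every problem in $\mathcal P(\Delta)$, both AMM-GKS and FMM-GKS satisfy*

$$\sum_{k\ge1}\|\nabla\mathcal J(x^{(k)})\|^2\le4\Lambda\Delta.$$

*In particular, one of the first $\lceil4X\rceil$ iterates is a $\delta$-solution.*

*Proof* Let $d_k=\mathcal J(x^{(k)})-\mathcal Q(x^{(k+1)},x^{(k)})$ and $\mathcal E_k=\mathcal Q(\cdot,x^{(k)})-\mathcal J$. Both are nonnegative, and

$$\sum_{k\ge0}\big(d_k+\mathcal E_k(x^{(k+1)})\big)\le\Delta.$$

Since $\mathcal E_k\ge0$ and $\nabla^2\mathcal E_k\preceq2\Lambda I$, we have $\|\nabla\mathcal E_k\|^2\le4\Lambda\mathcal E_k$.

Split $\nabla\mathcal J(x^{(k+1)})=g'+g''$ with $g'\in\mathcal V_{k+1}$ and $g''\perp\mathcal V_{k+1}$. The point $x^{(k+1)}-g'/\Lambda$ competes in the next minimization, so $\|g'\|^2\le2\Lambda d_{k+1}$. By (5), $\mathcal V_{k+1}$ contains $\nabla\mathcal J(x^{(k+1)})+\nabla\mathcal E_k(x^{(k+1)})$. So $\|g''\|\le\|\nabla\mathcal E_k(x^{(k+1)})\|$, and

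$$\|\nabla\mathcal J(x^{(k+1)})\|^2\le2\Lambda d_{k+1}+4\Lambda\mathcal E_k(x^{(k+1)}).$$

Summing over $k$ completes the proof. ∎

The next lemma is a variant of the negative curvature estimates in [3, Sect. 4].

**Lemma 10** *Assume (13) and $\|y-u\|\le R$. Suppose that $f\ge f_-$ at the probes of $(u,y)$ and that $f(u),f(y)\le f_-+h$. Then*

$$f(y)\ge f(u)+\langle\nabla f(u),y-u\rangle-\frac12\Big(\frac{2h}{R^2}+\frac5{24}\Lambda_4R^2\Big)\|y-u\|^2.$$

*Proof* We may assume that $r=\|y-u\|>0$. Let $F(t)=f(u+te)$. For $t\in\{0,r\}$, Taylor's formula gives

$$-2h\le F(t+R)+F(t-R)-2F(t)\le F''(t)R^2+\Lambda_4R^4/12.$$

On $[0,r]$, $F''$ differs from its linear interpolant by at most $\Lambda_4r^2/8$. So $F''\ge-2h/R^2-5\Lambda_4R^2/24$ there. Integrating twice proves the claim. ∎

**Theorem 11** *Assume (13) and $f(x_0)-\inf f\le\Delta$. Algorithm 1 returns a point $\hat x$ with $\|\nabla f(\hat x)\|\le\delta$ and $f(\hat x)\le f(x_0)$ after at most*

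$$21\sqrt{\Lambda/\gamma}\,\big(1+100\gamma\Delta/\delta^2\big)$$

*inner steps. With gradient steps for the descent, it needs $O(1)$ values and gradients of $f$ per inner step. In particular, it needs $O(\Lambda^{1/2}\Lambda_4^{1/6}\Delta\delta^{-5/3})$ evaluations as $\delta\to0$.*

*Proof* Call one pass through Steps 1–4 a cycle. Since $\nu\le2^{\nu-1}\le\sqrt{\Lambda/\gamma}$, a cycle has at most

$$\sum_{s=1}^\nu\big(20\cdot2^{-s}\sqrt{\Lambda/\gamma}+1\big)\le21\sqrt{\Lambda/\gamma}$$

inner steps. For a given cycle put $E=\delta^2/(100\gamma)$ and $f_-=f(x_0)-E$. Assume that $f\ge f_-$ at all points listed in Step 4. We show that the cycle then returns in Step 3. Every other cycle therefore lowers $f$ by more than $E$, which gives the stated count.

The descent steps are monotone, $f_s(x_{s-1})=f_{s-1}(x_{s-1})$, and $f\le f_s\le f_\nu$. Hence, in stage $s$,

$$f(\hat x)\le f_s(\hat x)\le f_\nu(\hat x)\le f_s(y_j)\le f_{s-1}(x_{s-1})\le f(x_0).\tag{14}$$

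We compare all stages with the single point $\hat x$. Define

$$E_s=f_s(x_s)-f_s(\hat x),\qquad \Phi_j=f_s(y_j)-f_s(\hat x)+\frac{a_s}4\|w_j-\hat x\|^2.$$

Then $E_0\le E$, and $\Phi_0\le E_{s-1}$ in stage $s$. The main step is the implication

$$\Phi_j\le E\quad\Longrightarrow\quad\Phi_{j+1}\le(1-\theta)\Phi_j.\tag{15}$$

*Location of $u_j$.* Suppose that $\Phi_j\le E$. By (14) and our assumption, $f_s-f\le E$ at $y_j$ and $\hat x$. Both points are thus within $\sqrt{2E/a_s}$ of $x_{s-1}$. Also $\|w_j-\hat x\|\le2\sqrt{E/a_s}$, so $\|w_j-y_j\|\le5\sqrt{E/a_s}$. It follows that

$$\|u_j-y_j\|\le\theta\|w_j-y_j\|\le\sqrt{2E/\Lambda}\le R,\qquad \|u_j-\hat x\|\le2\sqrt{2E/\gamma}\le R.$$

Let $h=f_s(u_j)-f_-$. The descent step gives $\|g_j\|^2\le16\Lambda h$. Since $\nabla^2f_s\succeq-\Lambda I$,

$$h\le E+\|g_j\|\,\|u_j-y_j\|+\tfrac\Lambda2\|u_j-y_j\|^2\le2E+\sqrt{32hE}\le18E+h/2.$$

Thus $f\le f_-+36E$ at $u_j$, $y_j$ and $\hat x$.

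*Convexity on the tested pairs.* For $y\in\{y_j,\hat x\}$ we have

$$f(y)\ge f(u_j)+\langle\nabla f(u_j),y-u_j\rangle-\tfrac\gamma2\|y-u_j\|^2.$$

If $\gamma=\Lambda$, this follows from (13). Otherwise $\Lambda_4R^2=\gamma$, and it follows from Lemma 10 because $\frac{72}{100}+\frac5{24}<1$. Adding the proximal terms and using $a_s-\gamma\ge a_s/2$, we get

$$f_s(y)\ge f_s(u_j)+\langle g_j,y-u_j\rangle+\tfrac{a_s}4\|y-u_j\|^2,\qquad y\in\{y_j,\hat x\}.\tag{16}$$

*Contraction.* Expand the square and use $\theta(u_j-w_j)=y_j-u_j$ together with convexity of $\|\cdot\|^2$. This gives

$$\begin{aligned}\tfrac{a_s}4\|w_{j+1}-\hat x\|^2\le{}&(1-\theta)\Big[\tfrac{a_s}4\|w_j-\hat x\|^2+\langle g_j,y_j-u_j\rangle\Big]\\&+\theta\Big[\tfrac{a_s}4\|u_j-\hat x\|^2+\langle g_j,\hat x-u_j\rangle\Big]+\frac{\|g_j\|^2}{16\Lambda}.\end{aligned}$$

Adding $f_s(y_{j+1})\le f_s(u_j)-\|g_j\|^2/(16\Lambda)$ and applying (16) proves (15). By induction over steps and stages, $E_s\le e^{-5}E_{s-1}$. Hence $E_s\le64^{-s}E$.

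*The final gradient.* Step 3 gives $\|\nabla f_\nu(x_\nu)\|^2\le16\Lambda E_\nu\le\gamma E$, where we used $\Lambda\le4^\nu\gamma$. So $\|\nabla f_\nu(\hat x)\|\le2\sqrt{\gamma E}$. By (14),

$$\tfrac{a_s}2\|\hat x-x_{s-1}\|^2=f_s(\hat x)-f_{s-1}(\hat x)\le E_{s-1},$$

and hence $a_s\|\hat x-x_{s-1}\|\le4^{1-s}\sqrt{8\gamma E}$. Therefore

$$\|\nabla f(\hat x)\|\le\|\nabla f_\nu(\hat x)\|+\sum_sa_s\|\hat x-x_{s-1}\|\le6\sqrt{\gamma E}<\delta.$$

The bound on $f(\hat x)$ follows from (14), which holds in every cycle. ∎

Together with the lower bound of [18], Theorem 11 shows that the deterministic first-order complexity under (13) has order exactly $\delta^{-5/3}$. For the $\ell_p$–$\ell_q$ problem we obtain the main result.

**Corollary 12** *Let $\min\{p,q\}<1$ and $X\tau^2\ge C$. The least number of MVPs with which an MVP method can guarantee a $\delta$-solution on $\mathcal P(\Delta)$ is*

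$$\Theta\left(\frac{\Lambda\Delta}{\delta^2}\,\min\Big\{1,\frac\delta{\Lambda\varepsilon}\Big\}^{1/3}\right).$$

*Algorithm 1 attains this order with subspaces of dimension $O(1/\tau)$.*

*Proof* By (4), $\Lambda\tau^2\le\gamma\le C\Lambda\tau^2$. Theorem 11 gives $O(1/\tau+X\tau)=O(X\tau)$ MVPs, with $O(1/\tau)$ inner steps per cycle. Theorem 6 gives the lower bound. ∎

## 7 Conclusions

For nonconvex smoothed $\ell_p$–$\ell_q$ problems with $X\tau^2$ large, the adaptive and fixed methods of [7] have the same worst-case order $\Lambda\Delta/\delta^2$. Among deterministic MVP methods this order is optimal for $\delta\ge\Lambda\varepsilon$. For smaller tolerances, the best possible improvement is a factor of order $(\Lambda\varepsilon/\delta)^{1/3}$. It can be achieved with the same majorants and four MVPs per inner step.

These are worst-case statements, and Algorithm 1 has not been tested numerically. Our lower bounds leave open whether randomization, or the structure of blurring and difference operators, permits fewer products.

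## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. Adv. Neural Inf. Process. Syst. **31** (2018)
2. Buccini, A., Reichel, L.: Limited memory restarted ℓp–ℓq minimization methods using generalized Krylov subspaces. Adv. Comput. Math. **49** (2023)
3. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. arXiv:1705.02766 (2017)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points II: first-order methods. Math. Program. **185**, 315–355 (2021)
6. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of Ax = b. arXiv:2602.04842 (2026)
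7. Huang, G., Lanza, A., Morigi, S., Reichel, L., Sgallari, F.: Majorization–minimization generalized Krylov subspace methods for ℓp–ℓq optimization applied to image restoration. BIT Numer. Math. **57**, 351–378 (2017)
8. Lan, G., Ouyang, Y., Zhang, Z.: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023)
9. Lanza, A., Morigi, S., Reichel, L., Sgallari, F.: A generalized Krylov subspace method for ℓp–ℓq minimization. SIAM J. Sci. Comput. **37**, S30–S50 (2015)
10. Li, H., Lin, Z.: Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. J. Mach. Learn. Res. **24** (2023)
11. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
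13. Pasha, M., de Sturler, E., Kilmer, M.E.: A provably convergent MM-GKS variant for large-scale inverse problems. arXiv:2609.17229 (2026)
14. Rodríguez, P., Wohlberg, B.: Efficient minimization method for a generalized total variation functional. IEEE Trans. Image Process. **18**, 322–332 (2009)
15. Xin, B., Deng, Q.: Optimal first-order methods for a class of structured Hölder-smooth problems. arXiv:2610.21595 (2026)
16. Xiong, S., Jerad, S., Cartis, C.: A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate. arXiv:2605.02127 (2026)
17. Zhang, H., Wu, W., Zhang, F., Zhang, C., Zheng, C., Fang, C., Li, H., Lin, Z.: Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074 (2026)
18. Zhou, D.: Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438 (2026)
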